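\documentclass[11pt,a4paper]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\inv}{{\langle-1\rangle}}

\title{Rigidity of the potential correspondence:\\
gamma mixtures and Meixner-type free gamma distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sakuma and Ueda showed that a free product of a Marchenko--Pastur variable and an inverse Marchenko--Pastur variable, both of shape greater than $1$, maximizes the free entropy whose potential comes from the corresponding classical product of a gamma and an inverse gamma variable. We strengthen this to a classification. Let $\rho$ and $\nu$ be arbitrary probability measures on $(0,\infty)$, and let $\gamma_q$ and $\pi_q$ be the gamma and Marchenko--Pastur laws of shape $q$. We prove that $\nu\boxtimes\pi_q$ maximizes the free entropy with the potential of $\rho\circledast\gamma_q$ for infinitely many $q\ge1$ if and only if $\rho$ and $\nu$ are the same point mass, or $\rho$ is an inverse gamma law of shape at least $1$ and $\nu$ is the matching inverse Marchenko--Pastur law. In these cases it is the unique maximizer for every $q\ge1$. No moment or smoothness condition is imposed, and the supports may be unbounded. We also find the exact range of parameters in the theorem of Sakuma and Ueda.
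\end{abstract}

\section{Introduction}

The usual passage from classical to free distributions is the Bercovici--Pata bijection, which respects additive convolution by construction. Hasebe and Szpojankowski \cite{HS19} drew attention to a second passage, in which a Gibbs density $e^{-V}$ is sent to the maximizer of the free entropy with the same potential $V$. Following Sakuma and Ueda \cite{SU25}, we call it the {\it potential correspondence}.

This correspondence is understood mainly through examples. It sends normal laws to semicircle laws, gamma laws of shape at least $1$ to Marchenko--Pastur laws, and generalized inverse Gaussian laws to their free versions \cite{HP00,Fer06,HS19}. At the level of the Euler--Lagrange equation, Anshelevich \cite{Ans11} matched the Pearson class with the free Meixner class, and Yoshida \cite{Yos20} matched the beta prime laws with the free beta prime laws. The definition of the correspondence does not involve any convolution. Nevertheless, it was found in \cite{SU25} to carry a classical multiplicative convolution formula to its free analogue. The purpose of this paper is to determine all families of gamma mixtures for which this happens.

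We use the following notation.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item $\calP(K)$ is the set of Borel probability measures on $K$. The images of $\mu$ under $x\mapsto cx$ and $x\mapsto1/x$ are $D_c(\mu)$ and $\mu^\inv$. The classical and free multiplicative convolutions are $\circledast$ and $\boxtimes$.
\item $\gamma(q,c)$ and $\pi_{c,q}$ are the gamma and Marchenko--Pastur laws with shape $q$ and scale $c$. We abbreviate $\gamma_q:=\gamma(q,1)$ and $\pi_q:=\pi_{1,q}$.
\item ({\it Free entropy}) For a continuous function $V$ on $\R_{>0}$ we put
\[
\Sigma_V(\mu):=\iint\Big(\log|x-y|-\frac{V(x)+V(y)}2\Big)\mu(\rmd x)\mu(\rmd y)
\]
for every $\mu\in\calP(\R_{>0})$ for which the positive part of the integrand is integrable. A {\it maximizer} is a measure at which $\Sigma_V$ is finite and maximal.
\item ({\it Potential}) If $\rho$ has a positive continuous density $e^{-V}$ on $\R_{>0}$, we call $V$ the potential of $\rho$. If $\Sigma_V$ has a unique maximizer, we denote it by $\Lambda(\rho)$.
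\end{itemize}

Let us recall the results of \cite[Theorems 1.1--1.3]{SU25}. For $t,\theta>0$ put $b=1+t/\theta$. The generalized Meixner-type free gamma distribution $\mu_{t,\theta,\lambda}$ and its classical partner $\rho_{t,\theta,\lambda}$ are given for $\lambda=1$ by $\mu_{t,\theta,1}=\pi_{\theta/t^2,b}^\inv$ and $\rho_{t,\theta,1}=\gamma(b,\theta/t^2)^\inv$. For $\lambda>1$ they satisfy
\begin{equation}\label{eq:SU}
\mu_{t,\theta,\lambda}=D_{t(\lambda-1)}\big(\pi_b^\inv\boxtimes\pi_q\big),\qquad
\rho_{t,\theta,\lambda}=D_{t(\lambda-1)}\big(\gamma_b^\inv\circledast\gamma_q\big),\qquad q=\frac{t}{\theta(\lambda-1)}.
\end{equation}
The main theorem of \cite{SU25} says that $\Lambda(\rho_{t,\theta,\lambda})=\mu_{t,\theta,\lambda}$ for $1\le\lambda<1+t/\theta$. For $\lambda>1$ this amounts to
\[
\Lambda\big(\gamma_b^\inv\circledast\gamma_q\big)=\pi_b^\inv\boxtimes\pi_q,\qquad b,q>1.
\]
In our main result, $\gamma_b^\inv$ and $\pi_b^\inv$ are replaced by two arbitrary measures, with no relation assumed between them.

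\begin{thm}[{\bf Rigidity of the potential correspondence}]\label{thm:main}
Let $\rho,\nu\in\calP(\R_{>0})$. For $q\ge1$, let $V_q$ be the potential of $\rho\circledast\gamma_q$ and put $\mu_q:=\nu\boxtimes\pi_q$. The following are equivalent.
\begin{enumerate}[\rm (1)]
\setlength{\itemsep}{0pt}
\item $\mu_q$ is a maximizer of $\Sigma_{V_q}$ for infinitely many $q\ge1$.
\item $\mu_q$ is the unique maximizer of $\Sigma_{V_q}$ for every $q\ge1$.
\item For some $c>0$, either $\rho=\nu=\delta_c$, or $\rho=\gamma(b,c)^\inv$ and $\nu=\pi_{c,b}^\inv$ with $b\ge1$.
\end{enumerate}
\end{thm}

The new content is the implication (1)$\Rightarrow$(3), for which we know of no precedent. The infinite set in (1) may be arbitrarily sparse, but a single value of $q$ is not enough (Section \ref{sec:final}). The implication (3)$\Rightarrow$(2) is classical for point masses \cite{HP00} and is the theorem of \cite{SU25} for $b,q>1$. Its endpoint cases need only standard potential theory.

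\begin{cor}[{\bf Characterization by the convolution formula}]\label{cor:main}
\leavevmode
\begin{enumerate}[\rm (1)]
\setlength{\itemsep}{0pt}
\item Suppose that $\nu$ has finite mean and is not a point mass. Then the conditions of Theorem \ref{thm:main} hold if and only if $(\rho,\nu)=(\rho_{t,\theta,1},\mu_{t,\theta,1})$ for some $t,\theta>0$.
\item Suppose that $\Lambda(\rho)$ is defined. If $\rho$ is an inverse gamma law of shape at least $1$, then
\[
\Lambda(\rho\circledast\gamma_q)=\Lambda(\rho)\boxtimes\Lambda(\gamma_q)
\]
for all $q\ge1$. Otherwise this identity holds for at most finitely many $q\ge1$.
\end{enumerate}
\end{cor}

In particular, $\Lambda$ is not a homomorphism from $\circledast$ to $\boxtimes$, even on products of two gamma laws.

In Section \ref{sec:direct} we prove (3)$\Rightarrow$(2). This also settles the parameters that are not covered in \cite{SU25}.

\begin{thm}[{\bf Exact range of parameters}]\label{thm:range}
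Let $t,\theta>0$ and $\lambda\ge1$, and let $V$ be the potential of $\rho_{t,\theta,\lambda}$.
\begin{enumerate}[\rm (1)]
\setlength{\itemsep}{0pt}
\item If $\lambda\le1+t/\theta$, then $\mu_{t,\theta,\lambda}$ is the unique maximizer of $\Sigma_V$.
\item If $\lambda>1+t/\theta$, then $\Sigma_V$ is unbounded above. With $q<1$ as in \eqref{eq:SU}, we have $\mu_{t,\theta,\lambda}=(1-q)\delta_0+q\mu'$, where $\mu'$ is the unique maximizer for the potential $q^{-1}(V(x)-2(1-q)\log x)$.
\end{enumerate}
\end{thm}

Sections \ref{sec:EL} and \ref{sec:rigid} contain the proof of (1)$\Rightarrow$(3). In Section \ref{sec:EL} we show that the Euler--Lagrange equation propagates from an infinite set of shapes to all shapes. In Section \ref{sec:rigid} we deduce that $\rho^\inv$ has all moments, and that the ratio $r(q)$ of its moments of orders $q+1$ and $q$ solves a differential-difference equation. An expansion as $q\to\infty$ shows that $r$ is meromorphic at infinity, and the equation then forces $r$ to be affine.

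\section{Preliminaries}

\subsection{Transforms in free probability}

For $\mu\in\calP(\R_{\ge0})\setminus\{\delta_0\}$ and $z\in\C\setminus\R_{\ge0}$ put
\[
G_\mu(z):=\int\frac{\mu(\rmd y)}{z-y},\qquad \Psi_\mu(z):=\int\frac{yz}{1-yz}\,\mu(\rmd y),
\]
so that $\Psi_\mu(1/z)=zG_\mu(z)-1$. The function $\Psi_\mu$ is an increasing bijection from $(-\infty,0)$ onto $(\mu(\{0\})-1,0)$. The S-transform $S_\mu(w):=\frac{1+w}{w}\Psi_\mu^{-1}(w)$ determines $\mu$, and $S_{\mu\boxtimes\nu}=S_\mu S_\nu$ for small $w<0$ \cite{BV93}. The mass of $\mu\boxtimes\nu$ at $0$ is the larger of $\mu(\{0\})$ and $\nu(\{0\})$ \cite{Bel03}. We also use
\begin{equation}\label{eq:S}
S_{\pi_{c,q}}(w)=\frac1{c(q+w)}\quad(q>0),\qquad S_{\pi_{c,b}^\inv}(w)=c(b-1-w)\quad(b\ge1).
\end{equation}
The second formula follows from the first and $S_{\mu^\inv}(w)=1/S_\mu(-1-w)$ \cite[Proposition 3.13]{HS07}.

\subsection{Free entropy with a potential}\label{sec:entropy}

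Passing from $\rho$ to $D_c(\rho)$ or $\rho^\inv$ replaces $V(x)$ by $V(x/c)+\log c$ or $V(1/x)+2\log x$. In both cases the integrand of $\Sigma_V$ is unchanged by the substitution. Hence $\Lambda$ commutes with dilation and inversion.

We need the two standard halves of the variational principle.

\begin{lem}\label{lem:EL}
Let $V\in C^1(\R_{>0})$ and let $\mu$ be a maximizer of $\Sigma_V$. Suppose that $G_\mu$ extends analytically from $\C^+$ across an open interval $I\subset\R_{>0}$, with $\Im G_\mu<0$ on $I$. Then $2\Re G_\mu=V'$ on $I$.
\end{lem}
\begin{proof}
On $I$ the measure $\mu$ has a positive continuous density. For real $\varphi\in C_c^\infty(I)$ and small $|\epsilon|$, the measure $\mu+\epsilon\varphi'\rmd x$ is thus a probability measure dominated by $2\mu$. Its free entropy is a quadratic polynomial in $\epsilon$, whose linear coefficient must vanish. This coefficient is
\[
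2\int\Big(\int\varphi'(x)\log|x-y|\,\rmd x\Big)\mu(\rmd y)-\int\varphi'V\,\rmd x=-\int\varphi\,(2\Re G_\mu-V')\,\rmd x.
\]
To see the equality, replace $x-y$ by $x+i\delta-y$, integrate by parts and let $\delta\downarrow0$.
\end{proof}

\begin{lem}[{\cite[Theorems I.1.3 and I.3.3]{ST97}}]\label{lem:Frostman}
Let $W:[0,1]\to(-\infty,\infty]$ be continuous, and finite on $(0,1)$. Let $\mu\in\calP([0,1])$ have finite logarithmic energy. Suppose that $2\int\log|u-v|\,\mu(\rmd v)-W(u)$ is bounded above on $(0,1)$ by a constant, with equality on $(0,1)\cap\operatorname{supp}\mu$. Then $\mu$ is the unique maximizer of $\iint\log|u-v|\,\rmd\mu\,\rmd\mu-\int W\rmd\mu$ on $\calP([0,1])$.
\end{lem}

\section{Free beta prime distributions as equilibrium measures}\label{sec:direct}

For $q>0$ and $b\ge1$ write $f\beta'(q,b):=\pi_b^\inv\boxtimes\pi_q$. For $b>1$ this is the free beta prime law of \cite{Yos20}, where its Cauchy transform was computed. Up to additive constants, the potentials of $\gamma_b^\inv\circledast\gamma_q$ and $\gamma_q$ are
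\begin{equation}\label{eq:pots}
(1-q)\log x+(q+b)\log(1+x)\qquad\text{and}\qquad(1-q)\log x+x.
\end{equation}

\begin{prop}\label{prop:direct}
For $q,b\ge1$ we have $\Lambda(\gamma_b^\inv\circledast\gamma_q)=f\beta'(q,b)$ and $\Lambda(\gamma_q)=\pi_q$.
\end{prop}
\begin{proof}
Let $\mu$ be $f\beta'(q,b)$ or $\pi_q$, and let $V$ be the corresponding function in \eqref{eq:pots}. By \eqref{eq:S}, $w=zG_\mu(z)-1$ solves $zw(b-1-w)=(1+w)(q+w)$ or $zw=(1+w)(q+w)$, respectively. It is the root which increases to $0$ as $z\to-\infty$. This gives
\[
2G_\mu(z)-V'(z)=-\frac{\sqrt{\Delta(z)}}{P(z)},
\]
where, in the two cases,
\[
(\Delta,P)=\big(((b-1)z-q-1)^2-4q(1+z),\ z(1+z)\big)\quad\text{or}\quad\big((z-q-1)^2-4q,\ z\big).
\]
The square root is holomorphic off the interval $J=\{\Delta\le0\}\subset\R_{\ge0}$ and is negative to the left of $J$. It is therefore purely imaginary on $J$, and positive to the right of $J$ when $J$ is bounded. Hence $\mu$ has density $\sqrt{|\Delta|}/(2\pi P)$ on $J$, and the continuous function
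\[
\Phi(x):=2\int\log\frac{|x-y|}{1+y}\,\mu(\rmd y)-V(x),\qquad x>0,
\]
increases to the left of $J$, is constant on $J$, and decreases to the right of $J$.

Substitute $u=x/(1+x)$ and $W(u)=V(x)-2\log(1+x)$. Then $\Sigma_V$ and $\Phi$ become the functional and the function in Lemma \ref{lem:Frostman}. In the first case $W(u)=(1-q)\log u+(1-b)\log(1-u)$, and in both cases $W$ extends continuously to a map $[0,1]\to(-\infty,\infty]$. The image of $\mu$ has density $O((u(1-u))^{-1/2})$, so its energy is finite. Lemma \ref{lem:Frostman} applies.
\end{proof}

After a dilation, this is the implication (3)$\Rightarrow$(2) of Theorem \ref{thm:main}.

\begin{proof}[Proof of Theorem \ref{thm:range}]
Part (1) follows from Proposition \ref{prop:direct} by dilation and, when $\lambda=1$, inversion.

For (2) we may take $V$ to be the first function in \eqref{eq:pots}, with $q<1$. Fix $0<\alpha<1-q$. Spread mass $\alpha$ uniformly on $[\epsilon,2\epsilon]$ and mass $1-\alpha$ uniformly on $[1,2]$. The free entropy of this measure is $\alpha(1-q-\alpha)\log(1/\epsilon)+O(1)$, which tends to $\infty$ as $\epsilon\downarrow0$.

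Next put $q'=1/q$ and $b'=1+(b-1)/q$. By \eqref{eq:S}, $\Psi_{f\beta'(q,b)}^{-1}(qw)=\Psi_{f\beta'(q',b')}^{-1}(w)$. Thus $f\beta'(q,b)=(1-q)\delta_0+q\,f\beta'(q',b')$. Since
\[
q^{-1}\big(V(x)-2(1-q)\log x\big)=(1-q')\log x+(q'+b')\log(1+x),
\]
the last assertion follows from Proposition \ref{prop:direct}.
\end{proof}

\section{The Euler--Lagrange equation for gamma mixtures}\label{sec:EL}

From now on we fix $\rho,\nu\in\calP(\R_{>0})$ and write
\[
\sigma:=\rho^\inv,\qquad\tau:=\nu^\inv,\qquad\psi:=\Psi_\nu,\qquad
\calA:=\{q\ge1:\mu_q\text{ is a maximizer of }\Sigma_{V_q}\}.
\]

\subsection{Parametrization of the equation}

For $q\ge0$ and $x>0$ define
\[
L(q,x):=\int s^qe^{-xs}\sigma(\rmd s),\qquad E(q,x):=\frac{L(q+1,x)}{L(q,x)}=-\partial_x\log L(q,x).
\]
The function $L$ is holomorphic on $\{\Re q>0,\ \Re x>0\}$. The probability measure $\sigma_{q,x}$ proportional to $s^qe^{-xs}\sigma(\rmd s)$ has mean $E$ and variance $-\partial_xE$. In other words,
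\begin{equation}\label{eq:shift}
E(q,x)\big(E(q+1,x)-E(q,x)\big)=-\partial_xE(q,x).
\end{equation}
The density of $\rho\circledast\gamma_q$ is $x^{q-1}L(q,x)/\Gamma(q)$, so $V_q'(x)=E(q,x)-(q-1)/x$.

On the free side we use the Marchenko--Pastur equation in the form
\begin{equation}\label{eq:char}
x\zeta=q+\psi(\zeta).
\end{equation}
Two distinct points $\zeta,\eta\in\C\setminus\R_{\ge0}$ both solve \eqref{eq:char} if and only if $q=Q(\zeta,\eta)$ and $x=X(\zeta,\eta)$, where
\[
Q(\zeta,\eta):=\int\frac{\zeta\eta\,\tau(\rmd s)}{(s-\zeta)(s-\eta)},\qquad
X(\zeta,\eta):=\int\frac{s\,\tau(\rmd s)}{(s-\zeta)(s-\eta)}.
\]
Both are positive if $\eta=\bar\zeta$ or if $\zeta,\eta<0$. Near such pairs we define the symmetric holomorphic function
\[
\calD(\zeta,\eta):=E(Q,X)-\zeta-\eta+\frac{Q-1}{X}.
\]

The function $Q(\zeta,\bar\zeta)$ takes every positive value on $\C^-$. Indeed, it tends to $0$ as $\zeta\to0$ along the imaginary axis. It is also unbounded: a compact subinterval of $\R_{>0}$ with positive $\tau$-mass contains, for small $\epsilon$, an interval of length $\epsilon$ and mass at least a constant times $\epsilon$. At distance $\epsilon$ below that interval, $Q(\zeta,\bar\zeta)$ is at least a constant times $1/\epsilon$.

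The first assertion of the next lemma is a form of the analysis of Silverstein and Choi \cite{SC95}. We include a proof.

\begin{lem}\label{lem:bulk}
Let $q\ge1$ and $x_0>0$, and let $\zeta_0\in\C^-$ solve \eqref{eq:char} with $x=x_0$. Then $\zeta_q(z):=G_{\mu_q}(z)+(q-1)/z$ extends analytically from $\C^+$ across $x_0$, and $\zeta_q(x_0)=\zeta_0$. If $q\in\calA$, then $\calD(\zeta_0,\bar\zeta_0)=0$.
\end{lem}
\begin{proof}
Put $Z(\zeta):=(q+\psi(\zeta))/\zeta$. The identity $\Psi_{\mu_q}^{-1}(w)=\psi^{-1}(w)/(q+w)$ says that $Z(\zeta_q(z))=z$ for large negative $z$. Since $\zeta_q(\C^+)\subset\C^-$, this extends analytically to $\C^+$. We have
\begin{equation}\label{eq:dq}
\frac{Z(\zeta)-Z(\eta)}{\zeta-\eta}=\frac{Q(\zeta,\eta)-q}{\zeta\eta}.
\end{equation}
Thus a point $\zeta\in\C^-$ satisfies $Z(\zeta)\in\C^+$ exactly when $Q(\zeta,\bar\zeta)<q$. For two such points $|Q(\zeta,\eta)|<q$ by the Cauchy--Schwarz inequality. So for $z\in\C^+$, the point $\zeta_q(z)$ is the only solution of $Z(\zeta)=z$ in $\C^-$.

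As $\zeta_0/(s-\zeta_0)$ is not real for $s>0$, we have $\Re Q(\zeta_0,\zeta_0)<Q(\zeta_0,\bar\zeta_0)=q$. Hence $Z'(\zeta_0)\ne0$, and the local inverse of $Z$ is the required extension. If $q\in\calA$, Lemma \ref{lem:EL} gives $2\Re\zeta_0-2(q-1)/x_0=V_q'(x_0)$, which is $\calD(\zeta_0,\bar\zeta_0)=0$.
\end{proof}

\subsection{Regular intervals}\label{sec:regular}

We call an open interval $I$ with compact closure in $\R_{>0}$ {\it regular} if $\psi$ extends from $\C^+$ to a holomorphic function $w_+$ near $\bar I$, with $\Im w_+>0$ on $\bar I$. In that case put $w_-(\xi):=\overline{w_+(\bar\xi)}$. For $\xi$ near $\bar I$ and small complex $\epsilon$, let $\zeta_\pm(\xi,\epsilon)$ be the solution near $\xi$ of $\zeta=\xi+\epsilon w_\pm(\zeta)$. Define the holomorphic functions
\begin{equation}\label{eq:adef}
a(\xi,\epsilon):=1+w_+(\zeta_+)+w_-(\zeta_-),\qquad
\widehat E(q,x):=\xi+\epsilon\,a(\xi,\epsilon),\qquad\text{where }\ \xi=\frac qx,\ \ \epsilon=\frac1x.
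\end{equation}
For $\xi\in I$ and small $\epsilon>0$, the points $\zeta_+\in\C^+$ and $\zeta_-=\bar\zeta_+$ solve \eqref{eq:char}, and
\begin{equation}\label{eq:DE}
\calD(\zeta_+,\zeta_-)=E(q,x)-\widehat E(q,x).
\end{equation}
Since $\partial_x=-\epsilon(\xi\partial_\xi+\epsilon\partial_\epsilon)$, the function $\widehat E$ satisfies \eqref{eq:shift} if and only if
\begin{equation}\label{eq:a}
(\xi+\epsilon a)\big(a(\xi+\epsilon,\epsilon)-a(\xi,\epsilon)\big)=\epsilon\,(\xi\partial_\xi a+\epsilon\partial_\epsilon a).
\end{equation}

Although $\nu$ is arbitrary, maximality produces such an interval.

\begin{lem}\label{lem:regular}
If $\calA$ is unbounded and $\sigma$ is not a point mass, then a regular interval exists.
\end{lem}
\begin{proof}
Let $q\in\calA$. Choose $\zeta_0\in\C^-$ with $Q(\zeta_0,\bar\zeta_0)=q$, and put $x_0=X(\zeta_0,\bar\zeta_0)$. The function
\[
F(z):=E(q,z)-G_{\mu_q}(z)
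\]
is meromorphic on the quadrant $\Pi=\{\Re z>0,\ \Im z>0\}$. By Lemma \ref{lem:bulk}, it extends across $x_0$, and $F(x)=\overline{\zeta_q(x)}\in\C^+$ for real $x$ near $x_0$. Consequently
\begin{equation}\label{eq:F}
zF(z)=q+\psi(F(z))
\end{equation}
near $x_0$. The same identity then holds on the component $U$ of $\Pi\cap F^{-1}(\C^+)$ that contains a small half-disc at $x_0$. It shows in particular that $F$ is not constant.

\underline{\bf Case of $U\ne\Pi$ for some $q\in\calA$}: Take a boundary point of $U$ in $\Pi$. In a suitable local coordinate there, $F$ or $-1/F$ is a real constant plus a power, so $U$ is locally a union of sectors. On an edge of one of these sectors choose $z'\in\Pi$ with $\xi':=F(z')\in\R\setminus\{0\}$ and $F'(z')\ne0$. By \eqref{eq:F}, $\psi(\xi)=\xi F^{-1}(\xi)-q$ for $\xi\in\C^+$ near $\xi'$, where $F^{-1}$ is the local inverse. Thus $\psi$ extends across $\xi'$ with the non-real value $\xi'z'-q$. Since $\psi$ is real on the negative axis, $\xi'>0$. A small interval around $\xi'$ is regular.

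\underline{\bf Case of $U=\Pi$ for all $q\in\calA$}: Then $E(q,\cdot)$ has no poles in the right half-plane, and $\Im E(q,z)>\Im G_{\mu_q}(z)\ge-1/\Im z$ on $\Pi$. The Taylor coefficients of $E(q,\cdot)$ at $x>0$ are real, so for $0<d<x$,
\[
\partial_xE(q,x)=\frac2{\pi d}\int_0^\pi\Im E(q,x+de^{i\vartheta})\sin\vartheta\,\rmd\vartheta\ge-\frac2{d^2}.
\]
Hence $\partial_xE\ge-2/x^2$. Let $s_-$ and $s_+$ be the infimum and supremum of $\operatorname{supp}\sigma$. The mean $E(q,x)$ tends to $s_-$ as $x\to\infty$, and to $s_+$ as $q\to\infty$. Integration over $(x,\infty)$ gives $E(q,x)\le s_-+2/x$. Letting $q\to\infty$ in $\calA$ and then $x\to\infty$, we get $s_+=s_-$. So this case does not occur.
\end{proof}

\subsection{Propagation to all shapes}

\begin{prop}\label{prop:propagate}
Suppose that $\calA$ is infinite and $\sigma$ is not a point mass. Then $\calD(\zeta,\bar\zeta)=0$ for all $\zeta\in\C\setminus\R_{\ge0}$, and $\calD(\zeta,\eta)=0$ for all $\zeta,\eta<0$.
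\end{prop}
\begin{proof}
The first assertion implies the second. Indeed, a holomorphic function that vanishes on $\{\eta=\bar\zeta\}$ near $(-1,-1)$ vanishes near that point, and $\calD$ is real-analytic on $(-\infty,0)^2$. For the first assertion it suffices, by real-analyticity, to show that $\calD(\zeta,\bar\zeta)$ vanishes on a nonempty open set.

\underline{\bf Case of bounded $\calA$}: Let $q_*$ be an accumulation point of $\calA$, and choose $\zeta_0\in\C^-$ with $Q(\zeta_0,\bar\zeta_0)=q_*$. With $Z$ formed using $q_*$, \eqref{eq:dq} gives
\[
\Im Z(\zeta)=\frac{\Im\zeta}{|\zeta|^2}\big(Q(\zeta,\bar\zeta)-q_*\big).
\]
As $Z'(\zeta_0)\ne0$, we can use $Q(\zeta,\bar\zeta)$ as one of two real-analytic coordinates near $\zeta_0$. By Lemma \ref{lem:bulk}, $\calD(\zeta,\bar\zeta)=0$ whenever this coordinate lies in $\calA$. The identity theorem in that coordinate shows that $\calD(\zeta,\bar\zeta)=0$ near $\zeta_0$.

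\underline{\bf Case of unbounded $\calA$}: Take a regular interval $I$ from Lemma \ref{lem:regular}. By \eqref{eq:DE} and Lemma \ref{lem:bulk},
\begin{equation}\label{eq:EE}
E(q,x)=\widehat E(q,x)\qquad\text{whenever }q/x\in I,
\end{equation}
for all large $q\in\calA$. We show in three steps that \eqref{eq:EE} holds for all large real $q$. This suffices, because the map $(\xi,\epsilon)\mapsto\zeta_+$ has Jacobian $\Im w_+>0$ at $\epsilon=0$.

{\it Step 1: $\sigma$ has a positive smooth density on $I$.} Let $Y\sim\sigma$ and $\Gamma_q\sim\gamma_q$ be independent. The law of $qY/\Gamma_q$ converges weakly to $\sigma$ as $q\to\infty$. It equals $f_q(\xi)\,\rmd\xi/\xi$, where
\begin{equation}\label{eq:fq}
f_q(\xi)=\frac{q^q}{\Gamma(q)}\int\Big(\frac s\xi\Big)^qe^{-qs/\xi}\sigma(\rmd s),\qquad
\xi\partial_\xi\log f_q(\xi)=\frac q\xi\,E\Big(q,\frac q\xi\Big)-q.
\end{equation}
By \eqref{eq:EE}, $\xi\partial_\xi\log f_q\to a(\xi,0)$ uniformly on $I$ along $\calA$. Hence the restriction of $\sigma$ to $I$ is a nonnegative multiple of $\exp\big(\int a(\xi,0)\,\rmd\xi/\xi\big)\rmd\xi/\xi$. Again by \eqref{eq:EE}, for $\xi\in I$ the measure $\sigma_{q,q/\xi}$ has mean $\xi+O(1/q)$ and variance $O(1/q)$ along $\calA$. Thus $I\subset\operatorname{supp}\sigma$, and the multiple is positive.

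{\it Step 2: $\widehat E$ satisfies \eqref{eq:shift}.} After shrinking $I$, write $\sigma=g(s)\,\rmd s/s+\sigma'$, where $g\in C_c^\infty(\R_{>0})$ is positive on $\bar I$ and $\sigma'$ is a finite measure vanishing near $\bar I$. The function $ue^{1-u}$ has its strict maximum $1$ at $u=1$. So the contribution of $\sigma'$ to $f_q$, and to each of its $\xi$-derivatives, is exponentially small on $\bar I$ as $q\to\infty$. The contribution of $g$ is $\mathbb E[g(\xi\Gamma_q/q)]$. The moments of $\Gamma_q/q-1$ are polynomials in $1/q$, and the moment of order $2j$ is $O(q^{-j})$. By Taylor's formula, $f_q$ has an asymptotic expansion in powers of $1/q$ in $C^\infty(\bar I)$, with leading term $g$.

By \eqref{eq:fq}, $E(q,q/\xi)$ has such an expansion too. So does $\widehat E(q,q/\xi)$, which is analytic in $1/q$. The two functions agree along the unbounded set $\calA$, so their expansions coincide. Therefore $E-\widehat E$ and $\partial_x(E-\widehat E)$ are $O(q^{-j})$ for every $j$, uniformly for $q/x\in I$. Since $E$ satisfies \eqref{eq:shift}, the two sides of \eqref{eq:a} differ by $O(\epsilon^j)$ for every $j$ as $\epsilon\downarrow0$. Both sides are analytic at $\epsilon=0$, so they are equal.

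{\it Step 3: interpolation.} Let $q$ be large and suppose that \eqref{eq:EE} holds for $q$. By Step 2, $E(q+1,x)=\widehat E(q+1,x)$ on the nonempty interval where $q/x$ and $(q+1)/x$ both lie in $I$. By analyticity in $x$, \eqref{eq:EE} holds for $q+1$. Thus it holds for $q=q_0,q_0+1,\dots$, where $q_0\in\calA$ is large. For $\xi\in I$ put
\[
h(q):=(e/\xi)^q\big\{L(q+1,q/\xi)-\widehat E(q,q/\xi)L(q,q/\xi)\big\}.
\]
This function is holomorphic on the half-plane $\Re q>q_0$. It is bounded there, because $|(e/\xi)^qs^qe^{-qs/\xi}|=(ue^{1-u})^{\Re q}\le ue^{1-u}$ with $u=s/\xi$. Its zeros $q_0+1,q_0+2,\dots$ violate the Blaschke condition, since their reciprocals have infinite sum. Hence $h\equiv0$, as required.
\end{proof}

\section{Rigidity of the potential correspondence}\label{sec:rigid}

In Sections \ref{sec:moments} and \ref{sec:infty} we assume that $\calA$ is infinite and that $\sigma$ is not a point mass, so that Proposition \ref{prop:propagate} applies.

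\subsection{Moments and a differential-difference equation}\label{sec:moments}

\begin{prop}\label{prop:moments}
The moments $M(q):=\int s^q\sigma(\rmd s)$ are finite for all $q\ge0$, and $\psi$ extends holomorphically to a neighborhood of $\infty$. Put
\[
m:=M(1),\qquad r(q):=\frac{M(q+1)}{M(q)},\qquad k(q):=r(q)+\frac m{q-1}.
\]
Then
\begin{equation}\label{eq:k}
k(q)<0\quad\text{and}\quad\psi(k(q))=-q,\qquad0<q<1,
\end{equation}
and
\begin{equation}\label{eq:delay}
r(q+1)-r(q)-r'(q)=\frac m{r(q)}\,\frac{\rmd}{\rmd q}\,\frac{r(q)-r(1)}{q-1},\qquad q>0.
\end{equation}
\end{prop}
\begin{proof}
For $\zeta<0$ put
\[
\phi(\zeta):=1+\psi(\zeta)=\int\frac{s\,\tau(\rmd s)}{s-\zeta},\qquad
N(\zeta):=\phi+\zeta\phi'=\int\frac{s^2\,\tau(\rmd s)}{(s-\zeta)^2},\qquad T(\zeta):=\zeta^2N(\zeta).
\]
Then $\phi^2\le N$ and $0<|\zeta|\phi'\le\phi$. Let $m_j\le\infty$ be the $j$-th moment of $\tau$. As $\zeta\downarrow-\infty$ we have $\phi\to0$, $|\zeta|\phi\uparrow m_1$, $\zeta^2\phi'\uparrow m_1$ and $T\uparrow m_2$.

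Fix $q\in[0,1)$ and let $x>0$ be small. The function $\xi\mapsto x\xi-\psi(\xi)$ is strictly concave on $(-\infty,0]$, and $\psi(-\infty)=-1$. So \eqref{eq:char} has exactly two solutions $\zeta<\eta\le0$. If $q=0$, then $\eta=0$. If $q>0$, then $\eta$ is analytic at $x=0$, with value $\psi^{-1}(-q)$. As $x\downarrow0$,
\[
\zeta\to-\infty,\qquad x|\zeta|=1-q-\phi(\zeta)\to1-q,\qquad\phi'(\zeta)/x\to0.
\]
Proposition \ref{prop:propagate} gives
\begin{equation}\label{eq:ER}
E(q,x)=\eta+R,\qquad R:=\zeta+\frac{1-q}x=\frac{\phi(\zeta)}x;
\end{equation}
the case $q=0$ follows by letting $q\downarrow0$. Below, $\phi$, $\phi'$ and $N$ are evaluated at $\zeta$. From $\partial_x\zeta=-\zeta/(x-\phi')$ we obtain
\begin{equation}\label{eq:dR}
-\partial_xR=\frac{xN-\phi\phi'}{x^2(x-\phi')}.
\end{equation}

{\it Step 1: moments of order less than $3$.} Since $\eta\le0<R$, and $\eta$ and $\partial_x\eta$ are bounded, for small $x$ we have
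\[
\frac{L(q+2,x)}{L(q,x)}=E^2-\partial_xE\le\frac{3N}{x^2}+O(1)\le C_q\,T(\zeta).
\]
For $q=0$ there is a reverse inequality. Write $v(x):=L(2,x)/L(0,x)=R^2-\partial_xR$. Using \eqref{eq:dR} and $x|\zeta|=1-\phi$, we find
\[
v(x)=\frac N{x^2}+\frac{(N-\phi^2)(\phi/|\zeta|+\phi')}{x^2(x-\phi')}\ge T(\zeta).
\]
For fixed $x$, the root $\zeta$ increases with $q$ by concavity, so $T(\zeta)$ is largest at $q=0$. Combining the two estimates gives
\begin{equation}\label{eq:revHolder}
L(q+2,x)\le C_q\,v(x)\,L(q,x)\qquad\text{for small }x.
\end{equation}
Take $q=1/2$. By the inequalities of Jensen and H\"older for $\sigma_{0,x}$, for every $B>0$,
\[
v^{5/4}\le\int s^{5/2}\rmd\sigma_{0,x}\le C_{1/2}\,v\int s^{1/2}\rmd\sigma_{0,x}
\le C_{1/2}\,v\Big(B^{1/2}+v^{1/4}\,\sigma_{0,x}((B,\infty))^{3/4}\Big).
\]
Since $\sigma_{0,x}\to\sigma$, we can choose $B$ with $C_{1/2}\,\sigma_{0,x}((B,\infty))^{3/4}\le1/2$ for small $x$. Thus $v(x)$ stays bounded as $x\downarrow0$. It follows that $M(2)<\infty$ and $m_2<\infty$. By \eqref{eq:revHolder}, $M$ is finite on $[0,3)$.

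{\it Step 2: the limit $x\downarrow0$.} In this limit \eqref{eq:ER} becomes $r(q)=\psi^{-1}(-q)+m_1/(1-q)$. The case $q=0$ gives $m_1=m$, and \eqref{eq:k} follows. For $0<q<1$ we have $\psi'(k)k'=-1$, so
\[
-\partial_x\eta=\frac{\eta}{x-\psi'(\eta)}\to kk'.
\]
Hence \eqref{eq:shift} and \eqref{eq:dR} yield, for $0<q<1$,
\begin{equation}\label{eq:predelay}
r(q)\big(r(q+1)-r(q)\big)=kk'+\frac{m_2}{(1-q)^2}-\frac{m^2}{(1-q)^3}=rr'+\Big(\frac{mr-m_2}{q-1}\Big)'.
\end{equation}

{\it Step 3: all moments.} By Step 1, $r$ is holomorphic near $q=1$. So $k$ has a simple pole there, and its local inverse is holomorphic at $\infty$. By \eqref{eq:k}, this inverse extends $-\psi$. For $q=0$, the function $x=\psi(\zeta)/\zeta$ is therefore a local coordinate at $\zeta=\infty$, and $E(0,x)=\phi(\zeta)/x$ is holomorphic at $x=0$. All derivatives of $L(0,x)$ thus stay bounded as $x\downarrow0$, and $\sigma$ has all moments.

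Now $r$ is analytic on $\R_{>0}$, so \eqref{eq:predelay} extends to this half-line. Its left side is regular at $q=1$, which forces $m_2=mr(1)$. This proves \eqref{eq:delay}.
\end{proof}

\subsection{Behavior at infinity}\label{sec:infty}

Since $\sigma$ is not a point mass, $\log M$ is strictly convex. Hence $r>0$ and $r'>0$ on $\R_{>0}$.

\begin{lem}\label{lem:critical}
The derivative $k'$ has a zero in $(1,\infty)$.
\end{lem}
\begin{proof}
Otherwise $k'<0$ on $(1,\infty)$, so $0<r'(q)<m/(q-1)^2$. Then $r$ increases to a finite limit larger than $r(1)$. For some $\delta>0$, the right side of \eqref{eq:delay} is thus at most $-\delta/q^2$ for large $q$. Integrating \eqref{eq:delay} over $(q,\infty)$ gives
\[
r(q)-\int_q^{q+1}r(u)\,\rmd u\le-\frac\delta q.
\]
The left side is $O(q^{-2})$, a contradiction.
\end{proof}

\begin{prop}\label{prop:pole}
For large real $q$, the function $r$ coincides with a function that is meromorphic at $\infty$ and has a simple pole there.
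\end{prop}
\begin{proof}
Let $z_*$ be the first zero of $k'$ in $(1,\infty)$, and put $\xi_*:=k(z_*)>0$. The function $k$ maps $(1,z_*)$ decreasingly onto $(\xi_*,\infty)$. Let $z_1$ be its inverse. Then $z_1$ is analytic on $(\xi_*,\infty]$ with $z_1(\infty)=1$. It agrees with $-\psi$ near $\infty$, so it is the analytic continuation of $-\psi$ across $(\xi_*,\infty)$.

Let $n\ge2$ be the order of the zero of $k-\xi_*$ at $z_*$. There is a real-analytic function $H$ near $0$ with $H(0)=z_*$, $H'(0)<0$ and $k(H(u))=\xi_*+u^n$. For non-real $\xi$ near $\xi_*$ we then have $\psi(\xi)=-H((\xi-\xi_*)^{1/n})$, with the principal branch. Hence, for small $\delta>0$, every interval with closure in $(\xi_*-\delta,\xi_*)$ is regular, and
\begin{equation}\label{eq:wpm}
w_\pm(\xi)=-H\big(e^{\pm i\pi/n}(\xi_*-\xi)^{1/n}\big).
\end{equation}

By Proposition \ref{prop:propagate} and \eqref{eq:DE}, we have $E=\widehat E$ for these intervals, so \eqref{eq:a} holds. Write $a=a_0(\xi)+\epsilon a_1(\xi)+O(\epsilon^2)$. The definition \eqref{eq:adef} gives
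\[
a_0=1+w_++w_-,\qquad a_1=w_+w_+'+w_-w_-'=(a_0-1)a_0'-(w_+w_-)'.
\]
On the other hand, the coefficient of $\epsilon^2$ in \eqref{eq:a} gives $a_1=a_0a_0'+\xi a_0''/2$. Comparing the two expressions and integrating, we obtain
\begin{equation}\label{eq:ode}
2w_+w_-+(\xi a_0)'=\text{constant}\qquad\text{on }(\xi_*-\delta,\xi_*).
\end{equation}
In particular $a_0'$ is bounded as $\xi\uparrow\xi_*$. By \eqref{eq:wpm}, $a_0$ is a convergent power series in $(\xi_*-\xi)^{1/n}$ with linear coefficient $-2H'(0)\cos(\pi/n)$. This coefficient must vanish, so $n=2$.

The symmetric functions $w_++w_-$ and $w_+w_-$ are therefore holomorphic at $\xi_*$. To the right of $\xi_*$ they equal $-z_1-z_2$ and $z_1z_2$, where $z_2(\xi):=H(-\sqrt{\xi-\xi_*})>z_*$. Thus \eqref{eq:ode} continues to
\begin{equation}\label{eq:linear}
\xi z_2'+(1-2z_1)z_2=C-(\xi z_1)'
\end{equation}
for a real constant $C$. This equation is linear in $z_2$, so it extends $z_2$ analytically to all of $(\xi_*,\infty)$. Since $z_1-1=O(1/\xi)$, the equation $\xi g'=2(z_1-1)g$ has a solution $g$ that is holomorphic at $\infty$, with $g(\infty)=1$. By \eqref{eq:linear},
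\[
\Big(\frac{z_2}{\xi g}\Big)'=\frac{C-(\xi z_1)'}{\xi^2g}.
\]
The right side is holomorphic at $\infty$ and is $O(\xi^{-2})$. Hence $z_2$ is meromorphic at $\infty$, with at most a simple pole.

The identity $k(z_2(\xi))=\xi$ holds near $\xi_*$, and by analyticity it persists as long as $z_2>z_*$. While it holds, $z_2$ is injective and hence increasing, so $z_2$ cannot return to $z_*$. The identity thus holds on all of $(\xi_*,\infty)$. As $k$ is continuous on $[z_*,\infty)$, it forces $z_2(\xi)\to\infty$ as $\xi\to\infty$. So $z_2$ has a simple pole at $\infty$. The same is then true of its inverse $k$, and of $r=k-m/(q-1)$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We proved (3)$\Rightarrow$(2) in Section \ref{sec:direct}, and (2)$\Rightarrow$(1) is trivial. Assume (1).

If $\rho=\delta_c$, then Proposition \ref{prop:direct} gives $\nu\boxtimes\pi_q=\pi_{c,q}$ for $q\in\calA$. Hence $S_\nu=1/c$, that is, $\nu=\delta_c$.

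Suppose that $\rho$ is not a point mass. By Proposition \ref{prop:pole}, $r$ continues from the large positive numbers to a holomorphic function $\tilde r$ outside a disc, with a simple pole at $\infty$. By the identity theorem, $\tilde r$ satisfies \eqref{eq:delay} outside a larger disc, with the same constants $m$ and $r(1)$. In particular it does so on a left half-plane. The equation expresses $\tilde r(q+1)$ rationally in terms of $q$, $\tilde r(q)$ and $\tilde r'(q)$. Moving to the right in unit steps, it continues $\tilde r$ from that half-plane to a meromorphic function on $\C$. This function agrees with $\tilde r$ outside the disc, because that region is connected. It is therefore rational. By analyticity it agrees with $r$ on $\R_{>0}$, and we denote it by $r$ again.

Suppose that $r$ has a finite pole, and choose one, $q_0$, with largest real part. Then $q_0\ne1$, and $r(q+1)$ is regular at $q_0$. Because of the term $r'$, the left side of \eqref{eq:delay} has a pole of order at least $2$ at $q_0$. The right side is
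\[
\frac m{q-1}\cdot\frac{r'(q)}{r(q)}-\frac m{(q-1)^2}\Big(1-\frac{r(1)}{r(q)}\Big),
\]
which has at most a simple pole there. This contradiction shows that $r$ is a polynomial of degree one. Since $r$ is increasing and $r(0)=m>0$, we have $r(q)=c(b+q)$ with $b,c>0$ and $m=cb$.

It follows that $M(n)=c^nb(b+1)\cdots(b+n-1)$ for all integers $n\ge1$. The gamma law is determined by its moments, so $\sigma=\gamma(b,c)$. Moreover,
\[
k(q)=\frac{c\,q(q+b-1)}{q-1}.
\]
By \eqref{eq:k} this is negative on $(0,1)$, which means $b\ge1$. Finally \eqref{eq:k} gives
\[
S_\nu(w)=\frac{1+w}{w}\,k(-w)=c(b-1-w),\qquad-1<w<0,
\]
so $\nu=\pi_{c,b}^\inv$ by \eqref{eq:S}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The law $\pi_{c,b}^\inv$ has finite mean exactly when $b>1$. The map $(t,\theta)\mapsto(1+t/\theta,\theta/t^2)$ is a bijection from $\R_{>0}^2$ onto $(1,\infty)\times\R_{>0}$. This proves (1). For (2), apply Theorem \ref{thm:main} with $\nu=\Lambda(\rho)$. Here $\rho$ has a density, so it is not a point mass. By Proposition \ref{prop:direct} and Section \ref{sec:entropy}, $\Lambda(\gamma_q)=\pi_q$ and $\Lambda(\gamma(b,c)^\inv)=\pi_{c,b}^\inv$ for $q,b\ge1$.
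\end{proof}

\subsection{Final remark}\label{sec:final}

The finite set $\calA$ can be nonempty for pairs outside Theorem \ref{thm:main} (3). Let $\alpha,\beta>1$, and let $\rho$ be the beta law with these parameters. Let $\nu$ be the free beta law of \cite{Yos20}, that is, the image of $f\beta'(\alpha,\beta)$ under $x\mapsto x/(1+x)$. From $\Psi_\nu(1+\zeta)=(1+1/\zeta)\Psi_{f\beta'(\alpha,\beta)}(\zeta)$ and \eqref{eq:S} one finds $S_\nu(w)=(\alpha+\beta+w)/(\alpha+w)$. Hence
\[
\rho\circledast\gamma_{\alpha+\beta}=\gamma_\alpha\qquad\text{and}\qquad\nu\boxtimes\pi_{\alpha+\beta}=\pi_\alpha,
\]
so $\alpha+\beta\in\calA$. Thus one value of $q$ does not suffice in Theorem \ref{thm:main} (1). We do not know whether some fixed finite number of values would suffice.

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{Ans11} M. Anshelevich, Bochner--Pearson-type characterization of the free Meixner class, {\it Adv. in Appl. Math.} {\bf 46} (2011), 25--45. arXiv:0909.1097.

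\bibitem{Bel03} S. T. Belinschi, The atoms of the free multiplicative convolution of two probability distributions, {\it Integral Equations Operator Theory} {\bf 46} (2003), 377--386.

\bibitem{BV93} H. Bercovici and D. Voiculescu, Free convolution of measures with unbounded support, {\it Indiana Univ. Math. J.} {\bf 42} (1993), 733--773.

\bibitem{Fer06} D. F\'eral, The limiting spectral measure of the generalised inverse Gaussian random matrix model, {\it C. R. Math. Acad. Sci. Paris} {\bf 342} (2006), 519--522.

\bibitem{HS07} U. Haagerup and H. Schultz, Brown measures of unbounded operators affiliated with a finite von Neumann algebra, {\it Math. Scand.} {\bf 100} (2007), 209--263.

\bibitem{HS19} T. Hasebe and K. Szpojankowski, On free generalized inverse Gaussian distributions, {\it Complex Anal. Oper. Theory} {\bf 13} (2019), 3091--3116. arXiv:1710.04572.

\bibitem{HP00} F. Hiai and D. Petz, {\it The Semicircle Law, Free Random Variables and Entropy}, Amer. Math. Soc., 2000.

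\bibitem{ST97} E. B. Saff and V. Totik, {\it Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem{SU25} N. Sakuma and Y. Ueda, Generalized Meixner-type free gamma distributions: convolution formulas and potential correspondence, arXiv:2508.15585 (2025).

\bibitem{SC95} J. W. Silverstein and S.-I. Choi, Analysis of the limiting spectral distribution of large dimensional random matrices, {\it J. Multivariate Anal.} {\bf 54} (1995), 295--309.

\bibitem{Yos20} H. Yoshida, Remarks on a free analogue of the beta prime distribution, {\it J. Theoret. Probab.} {\bf 33} (2020), 1363--1400. arXiv:1906.00661.

\end{thebibliography}

\end{document}
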